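# Anytime-Constrained Reinforcement Learning from One Bellman Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of McMahan and Zhu that anytime-constrained Markov decision processes reduce to unconstrained ones. The proof chains one Bellman inequality along the trajectory of an arbitrary policy. It uses no description of the feasible histories, no bijection between policies, and no outside result on MDPs. It also applies to any rule for recording costs, so it covers the exact and rounded reductions together. For the rounded reduction, we write the projection as a maximum, which replaces the original case analysis with a two-sided bound valid under every policy. We recover the optimality, fixed-parameter tractability, and approximation theorems with their original bounds, for random vector costs of either sign. The learning bounds follow under a hypothesis that the original leaves implicit, and we show that it cannot simply be dropped.

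## 1 INTRODUCTION

Let $M$ be a constrained Markov decision process (cMDP) with horizon $H$ and budget $B$. A policy meets the *anytime constraint* if, with probability one, every partial sum $c_1+\dots+c_h$ of its costs is at most $B$. For a battery-powered robot, driving has positive cost, charging has negative cost, and the constraint says that the battery is never overdrawn.

McMahan and Zhu (2024), henceforth MZ, proved that the best such policy is found by solving an unconstrained MDP whose state records the cumulative cost. This is their main theorem (Theorem 3). They go on to show that the reduction is fixed-parameter tractable (FPT) in the cost precision (Theorem 4). They also show that a rounded version attains the optimal value with a small overrun of the budget (Theorem 5).

A proof faces three difficulties. Competing policies may randomize and may depend on the whole cost history. An action that is safe now may lead to a dead end where no action is safe. Finally, rounded states forget information, so a policy of $M$ need not be a policy of the rounded MDP.

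Existing proofs treat these issues separately. MZ describe the augmented states through safe histories, using two forward inductions. They attach a constrained problem to each such history and compute its value with two backward inductions. A further forward induction gives feasibility, and a four-case induction handles rounding. Related proofs match histories bijectively, prune or penalize dead ends, and then invoke general MDP theory.

**Our Contributions.** We replace these steps with two observations.

1. The Bellman inequality of the augmented MDP can be averaged along the trajectory of any policy *of the original process*. If a violation is scored as $-\infty$, the resulting bound proves optimality, feasibility, and correct detection of infeasibility at once (Theorem 1). The rule used to record costs plays no role.
2. The projection of MZ is a rounded maximum. In that form, it keeps the recorded cost between two explicit bounds under every policy (Lemma 1).

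Appendices A.1 and B.1 prove these two statements. The remaining planning results follow by comparing feasible sets and counting states.

The algorithms, the projection, and the counting arguments are those of MZ. Our contribution is the correctness proof. The only outside theorem we use is the sample bound that MZ also use, and it enters only for learning. We do not revisit their hardness results.

### 1.1 Related Work

**Almost Sure Constraints.** Bruyère et al. (2014) optimize expected path length under a worst-case bound, with positive integer weights. They record the running sum, remove unsafe actions by a fixed-point computation, and solve the remaining MDP; see also Randour et al. (2015).

The closest argument to ours is that of Castellano et al. (2022), for binary costs. They build a bijection between policies of the original and augmented processes, apply a theorem from Altman (1999), and encode feasibility by a $\{0,-\infty\}$ barrier. Sootla et al. (2022) use an infinite penalty for nonnegative costs and optimize over augmented Markov policies. We take the barrier from these two papers. We need neither the bijection, which is lost after rounding, nor their appeals to general theory.

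**Anytime Constraints.** McMahan (2025a) extends the reduction to games by translating histories and pruning an AND/OR graph. McMahan (2024) approximates the value under a single constraint, and McMahan (2025b) gives bicriteria guarantees for a wider family of constraints. The last two papers analyze different algorithms from the one considered here.

**Dynamic Programming.** Chaining Bellman inequalities is the classical verification argument; see Puterman (1994), and Strauch (1966) for returns that may equal $-\infty$. The principle that irrelevant information cannot help a controller goes back to Blackwell (1964). We prove the few lines of this theory that we need.

## 2 ANYTIME CONSTRAINTS

**Constrained Markov Decision Processes.** A cMDP $M$ has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, a horizon $H$, an initial state $s_0$, and a budget $B\in\mathbb R^d$. For each time $h\in[H]:=\{1,\dots,H\}$ and pair $(s,a)$, it specifies a transition distribution $P_h(s,a)$, a cost distribution $C_h(s,a)$ on $\mathbb R^d$, and a reward distribution with finite mean $r_h(s,a)$. Its description size is $|M|$. All operations and inequalities on vectors are coordinatewise.

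**Interaction Protocol.** The process starts at $s_1=s_0$. At time $h$, a policy $\pi$ draws $a_h$ from a distribution that depends measurably on the history $\tau_h=(s_1,a_1,c_1,\dots,s_h)$. Given $\tau_h$ and $a_h$, the reward, the cost $c_h\sim C_h(s_h,a_h)$, and the next state $s_{h+1}\sim P_h(s_h,a_h)$ are drawn independently. We write
$$\bar c_h:=\sum_{t<h}c_t,\qquad V^\pi:=\mathbb E^\pi\Big[\sum_{h=1}^H r_h(s_h,a_h)\Big].$$

**Objective.** The problem is
$$\max_\pi\ V^\pi\quad\text{subject to}\quad \mathbb P^\pi\big[\bar c_{h+1}\le B\ \text{ for all }h\in[H]\big]=1.\tag{ANY}$$
A policy satisfying the constraint is *feasible*. Let $V^*$ be the supremum of $V^\pi$ over feasible policies, with $V^*=-\infty$ if there are none.

## 3 FPT REDUCTION

We state the reduction for an arbitrary way of recording costs, so that Section 4 can reuse it unchanged.

**Definition 1 (Tracker).** A *tracker* $f$ is a sequence of Borel maps $f_h:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$. Along a history it defines
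$$z_1:=0,\qquad z_{h+1}:=f_h(z_h,c_h),\qquad x_h:=(s_h,z_h).$$
A policy of $M$ is *$f$-feasible* if almost surely $z_{h+1}\le B$ for all $h\in[H]$. Let $V_f^*$ be the supremum of $V^\pi$ over these policies, or $-\infty$ if there are none.

The *exact tracker* is $f_h(z,c)=z+c$. For it, $z_h=\bar c_h$, so $f$-feasible means feasible and $V_f^*=V^*$.

**Definition 2 (Augmented MDP).** The MDP $M_f$ starts at $x_1=(s_0,0)$. At time $h$, action $a$ moves $x=(s,z)$ to $(s',f_h(z,c))$, where $s'\sim P_h(s,a)$ and $c\sim C_h(s,a)$ are independent. The action is *safe* if $f_h(z,c)\le B$ almost surely. A safe action earns $r_h(s,a)$, and an unsafe action earns $-\infty$.

MZ forbid unsafe actions and give value $-\infty$ to a policy that uses one (their Appendix B.2). This is the same convention.

**Augmented States.** In both applications below, a safe action has finitely many successors. We then define *layers*: $X_1:=\{x_1\}$, and $X_{h+1}$ is the set of states reached with positive probability by a safe action from $X_h$. Almost surely, a trajectory leaves the layers only after it has earned $-\infty$. Restricting $M_f$ to the layers therefore changes no policy's value. For the exact tracker, this restriction is the MDP $\overline M$ of MZ.

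> **Algorithm 1 (Reduction, after MZ).** *Input:* $M$ and $f$.
> 1. Compute the optimal value and an optimal policy $\pi$ of $M_f$ with any solver.
> 2. If the value is $-\infty$, report "Infeasible".
> 3. Otherwise return $\pi$, which is run in $M$ by updating $z_{h+1}=f_h(z_h,c_h)$.

**Theorem 1 (Optimality).** *For every tracker $f$, the optimal value of $M_f$ is $V_f^*$, and a deterministic Markov policy attains it. If $V_f^*>-\infty$, then every optimal policy of $M_f$, run in $M$, is $f$-feasible and has value $V_f^*$. In particular, Algorithm 1 with the exact tracker solves (ANY).*

**Analysis.** Let $U_h$ be the solution of the Bellman recursion for $M_f$. Let $b(s,z)$ be $0$ if $z\le B$ and $-\infty$ otherwise. However a policy of $M$ chooses $a_h$, it cannot beat the maximizing action, so
$$\mathbb E^\pi[U_h(x_h)]\ \ge\ \mathbb E^\pi[r_h(s_h,a_h)+b(x_{h+1})]+\mathbb E^\pi[U_{h+1}(x_{h+1})].$$
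The greedy policy gives equality. After chaining over $h$, the right side is $V^\pi$ if $\pi$ is $f$-feasible and $-\infty$ otherwise. Dead ends are states where $U_h=-\infty$, and they need no separate treatment.

**Remark 1.** Theorem 1 assumes nothing about the cost distributions. Thus a feasible instance has an optimal deterministic policy depending only on $(h,s_h,\bar c_h)$, even when costs are continuous or unbounded.

### 3.1 Complexity Analysis

Following MZ, define the *cost diversity* $D$ as the largest number of distinct values of $z$ in one layer. Then $|X_h|\le SD$. We count arithmetic operations on cost vectors and table look-ups as single steps.

**Proposition 1 (Complexity).** *Suppose each cost distribution is supported on at most $n$ points. For the exact tracker, $D$ is finite, Algorithm 1 can be implemented in $O(HS^2AnD)$ steps, and its output takes $O(HSD)$ space.*

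Theorem 1 and Proposition 1 together give Theorem 3 of MZ.

The costs have *precision $k$* if they are $k$-bit fixed-point numbers. That is, each coordinate $i$ has a unit $u_i$ such that every supported cost has $i$-th coordinate $ju_i$ for some integer $|j|<2^k$.

**Theorem 2 (Fixed-Parameter Tractability).** *For costs of precision $k$, the exact tracker has $D\le H^d2^{(k+1)d}$. Hence, for constant $d$ and $k=O(\log|M|)$, (ANY) is solved in polynomial time by a policy of polynomial size, and the sample complexity in Corollary 1 is polynomial.*

**Learning.** MZ pass $\overline M$ to a tabular learner. Such a learner must be told its states and actions, and it requires finite rewards. We make this hypothesis explicit.

Call an action *viable* at $x\in X_h$ if it is safe and, when $h<H$, each of its successors has a viable action. Viability depends only on which outcomes are possible. If there are no dead ends, viable means safe.

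**Corollary 1 (Learning).** *Suppose safe actions have finitely many successors and $V_f^*>-\infty$. Suppose the learner is given the layers and viable actions, but no probabilities. Then learning an $f$-feasible policy of value at least $V_f^*-\gamma$ reduces to learning a $\gamma$-optimal policy in an ordinary MDP with $SD$ states.*

*For rewards in $[0,1]$ and $\gamma\le(2SD)^{-2}$, it suffices to use*
$$\tilde O\big(H^3SAD\log(1/\delta)/\gamma^2\big)$$
*episodes, with success probability at least $1-\delta$.*

The restrictions on the rewards and on $\gamma$ come from the cited learner. For larger $\gamma$, running it at accuracy $(2SD)^{-2}$ still takes polynomially many episodes. Some prior information is needed in any version of the claim.

**Proposition 2.** *Let $\gamma<1$ and $\delta<1/2$. No learner using samples alone returns a feasible $\gamma$-optimal policy with probability $1-\delta$ on every feasible instance. This holds even for $S=H=1$, $A=2$, and costs in $\{0,1\}$.*

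Obstructions of this kind are known (Voloshin et al., 2022). Castellano et al. (2022) show how to learn the supports when the nonzero probabilities have a known lower bound.

## 4 APPROXIMATION ALGORITHMS

We now allow infinite supports. Like MZ, we assume only that costs are bounded above.

**Assumption 1.** There is a vector $c^{\max}\ge0$ such that $c\le c^{\max}$ almost surely under every $C_h(s,a)$.

A policy is *$\epsilon$-additive feasible* if it is feasible for the budget $B+\epsilon$. It is *$\epsilon$-relative feasible* if it is feasible for the budget $B+\epsilon|B|$.

**Projection.** Fix a grid width $\ell>0$, which may differ between coordinates, and write $\lfloor y\rfloor_\ell:=\ell\lfloor y/\ell\rfloor$. For $h\in[H+1]$, put
$$L_h:=B-(H-h+1)c^{\max}.$$
A cumulative cost below $L_h$ at time $h$ can never grow past $B$, so there is no need to record anything smaller. We use the tracker
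$$f_h(z,c):=\big\lfloor\max\{z+c,\ L_{h+1}\}\big\rfloor_\ell.\tag{PROJ}$$

Every $z_h$ lies on the grid. For such $z$, (PROJ) equals $z+\lfloor c\rfloor_\ell$ in the coordinates where $z+c\ge L_{h+1}$, and $\lfloor L_{h+1}\rfloor_\ell$ in the others. This is exactly the projection of MZ. Hence $M_f$, restricted to its layers, is their approximate MDP, up to states entered with probability zero.

**Lemma 1 (Two-Sided Bound).** *Under every policy of $M$, the tracker (PROJ) almost surely satisfies*
$$\bar c_h-(h-1)\ell\ \le\ z_h\ \le\ \max\{\bar c_h,L_h\}\qquad\text{for all }h\in[H+1].$$

The upper bound shows that rounding excludes no feasible policy. The lower bound limits the overrun of any policy that rounding admits.

**Theorem 3 (Approximation).** *With the tracker (PROJ), Algorithm 1 reports "Infeasible" only if (ANY) is infeasible. Any policy it returns is $H\ell$-additive feasible and has value at least $V^*$. Moreover,*
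$$D\le K:=\prod_{i=1}^d\Big(\frac{Hc_i^{\max}}{\ell_i}+2\Big),$$
*so the optimal deterministic Markov policy takes $O(HSK)$ space.*

For fixed $d$ and scalar $\ell\le H\|c^{\max}\|_\infty$, this is the bound $O(H^{d+1}S\|c^{\max}\|_\infty^d/\ell^d)$ in Theorem 5 of MZ.

### 4.1 Approximation Guarantees

For planning, we count it as one step to evaluate the probability that a cost distribution assigns to a product of intervals.

**Corollary 2 (Additive and Relative Reductions).** *Let (ANY) be feasible and let $\epsilon>0$.*

1. *The choice $\ell=\epsilon/H$ gives an $\epsilon$-additive feasible policy, with $K\le(H^2\|c^{\max}\|_\infty/\epsilon+2)^d$.*
2. *If $|B|>0$ and $c^{\max}\le\lambda|B|$, the choice $\ell=\epsilon|B|/H$ gives an $\epsilon$-relative feasible policy, with $K\le(\lambda H^2/\epsilon+2)^d$.*

*In both cases, the policy has value at least $V^*$ and is computed in $O(HS^2AK^2)$ steps. Corollary 1 applies with $K$ in place of $D$.*

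Substituting for $K$ gives the time, space, and sample bounds in Corollaries 3 and 4 of MZ.

## 5 CONCLUSIONS

The reduction from anytime-constrained to unconstrained MDPs follows from one Bellman inequality, averaged over the trajectories of the original process. Since that inequality holds for any tracker, the approximation theorem needs only a comparison between recorded and true costs. The same division applies to any other compression scheme: it is enough to bound its error and count its states.

## A Proofs for Section 3

We take expectations of Borel functions that are bounded above and may equal $-\infty$. Each is a constant minus a nonnegative function, so additivity, monotonicity, the tower rule, and Tonelli's theorem all apply.

### A.1 Proof of Theorem 1

*Proof.* For $x=(s,z)$, write
$$(p_hg)(x,a):=\mathbb E_{s'\sim P_h(s,a),\ c\sim C_h(s,a)}\big[g(s',f_h(z,c))\big].$$
The state $x_h$ is a function of $\tau_h$. Conditioning on $(\tau_h,a_h)$ therefore gives, for every policy $\pi$ of $M$,
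$$\mathbb E^\pi[(p_hg)(x_h,a_h)]=\mathbb E^\pi[g(x_{h+1})].\tag{1}$$

Let $b(s,z)$ be $0$ if $z\le B$ and $-\infty$ otherwise. Set $U_{H+1}:=0$ and
$$Q_h:=r_h+p_h(b+U_{h+1}),\qquad U_h(x):=\max_{a\in\mathcal A}Q_h(x,a).\tag{2}$$
These functions are Borel and bounded above. Let $\pi_h^*(x)$ be the first maximizer in a fixed ordering of $\mathcal A$. By (1), every policy $\pi$ of $M$ satisfies
$$\mathbb E^\pi[U_h(x_h)]\ \ge\ \mathbb E^\pi[Q_h(x_h,a_h)]=\mathbb E^\pi[r_h(s_h,a_h)+b(x_{h+1})]+\mathbb E^\pi[U_{h+1}(x_{h+1})],$$
with equality for $\pi=\pi^*$. Substituting each inequality into the previous one, which involves no subtraction, yields
$$U_1(x_1)\ \ge\ J(\pi):=V^\pi+\sum_{h=1}^H\mathbb E^\pi[b(x_{h+1})]=\begin{cases}V^\pi&\text{if $\pi$ is $f$-feasible,}\\-\infty&\text{otherwise,}\end{cases}\tag{3}$$
again with equality for $\pi^*$. Hence $J(\pi^*)=\max_\pi J(\pi)=V_f^*$.

It remains to read this in $M_f$. A policy of $M_f$ is a policy of $M$ that consults only $x_1,a_1,\dots,x_h$, and these variables have the same law in both processes. The reward of $M_f$ is $r_h+p_hb$, so by (1) the value of such a policy in $M_f$ is $J(\pi)$. The deterministic Markov policy $\pi^*$ is one of them. Thus the optimal value of $M_f$ is $V_f^*$, and every optimal policy has $J(\pi)=V_f^*$. When this value is finite, (3) says that $\pi$ is $f$-feasible and $V^\pi=V_f^*$. ∎

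### A.2 Proof of Proposition 1

*Proof.* Each action has at most $Sn$ successors. So $|X_{h+1}|\le SAn|X_h|$, and $D$ is finite.

Build the layers in a forward sweep, then evaluate (2) on them in a backward sweep. An unsafe action has $Q_h=-\infty$, and a safe action needs $U_{h+1}$ only on $X_{h+1}$. Each sweep treats at most $HSDA$ triples $(h,x,a)$, at $O(Sn)$ steps each. The policy stores one action for each of at most $HSD$ pairs $(h,x)$. ∎

### A.3 Proof of Theorem 2

*Proof.* In coordinate $i$, a sum of at most $H$ supported costs equals $ju_i$ for an integer $|j|<H2^k$. There are fewer than $H2^{k+1}$ such integers, so $D\le(H2^{k+1})^d$. Now apply Proposition 1 and Corollary 1.

For rational inputs, the numbers involved also have polynomial length. Indeed, let $q$ be a common denominator of the probabilities and mean rewards. By (2), each finite value of $Q_h$ is a multiple of $q^{-2(H-h+1)}$ and has magnitude at most $H\max|r|$. ∎

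### A.4 Proof of Corollary 1

We use the following guarantee for BPI-UCBVI (Ménard et al., 2021, Theorem 2). Consider an episodic MDP with $N$ states, $A$ actions, horizon $H$, a fixed initial state, known rewards in $[0,1]$, and unknown time-dependent transitions. Let $\gamma\le N^{-2}$. With probability at least $1-\delta$, the algorithm returns a $\gamma$-optimal policy within $\tilde O(H^3NA\log(1/\delta)/\gamma^2)$ episodes.

*Proof.* By (2), $Q_h(x,a)$ is finite exactly when $a$ is safe and $U_{h+1}$ is finite at every successor. This is the recursion that defines viability. So the viable actions are those with finite $Q_h$.

Whenever the learner proposes a nonviable action, play the first viable action instead. Since $U_1(x_1)=V_f^*$ is finite, the process stays among states with finite $U_h$, where such an action exists. After numbering the states within each layer, this is an ordinary MDP with at most $SD$ states, simulated by one episode of $M$ per episode. Its policies play only safe actions and so are $f$-feasible. They include $\pi^*$, so its optimal value is $V_f^*$.

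To allow unknown random rewards, append to the state a bit whose mean is the reward just observed, and pay that bit at the next step. This gives known rewards, at most $2SD$ states, and horizon $H+1$. The bit acts as private randomness for the policy, so the optimal value is unchanged. The cited guarantee now gives the bound. ∎

### A.5 Proof of Proposition 2

*Proof.* Take $B=0$. Action $0$ has reward and cost $0$. Action $1$ has reward $1$, and its cost is $1$ with probability $p$ and $0$ otherwise.

When $p=0$, a $\gamma$-optimal policy must play action $1$ with positive probability. A correct learner therefore outputs such a policy within $T$ episodes with probability $\rho>1/2$, for some finite $T$.

When $p>0$, the same event has probability at least $(1-p)^T\rho$, which exceeds $1/2$ for small $p$. Every such output is now infeasible, contradicting $\delta<1/2$. ∎

## B Proofs for Section 4

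### B.1 Proof of Lemma 1

*Proof.* We use induction on $h$. Both bounds hold for $h=1$, since $z_1=\bar c_1=0$. Because $y-\ell\le\lfloor y\rfloor_\ell\le y$, (PROJ) gives
$$z_h+c_h-\ell\ \le\ z_{h+1}\ \le\ \max\{z_h+c_h,\ L_{h+1}\}.$$
Insert the bounds on $z_h$. The left side is at least $\bar c_{h+1}-h\ell$. The right side is at most $\max\{\bar c_{h+1},L_h+c_h,L_{h+1}\}$, and $L_h+c_h\le L_h+c^{\max}=L_{h+1}$. ∎

### B.2 Proof of Theorem 3

*Proof.* Since $L_h\le B$, Lemma 1 shows that, for every policy of $M$,
$$\text{feasible}\ \Longrightarrow\ f\text{-feasible}\ \Longrightarrow\ H\ell\text{-additive feasible}.$$
The first implication gives $V_f^*\ge V^*$. Theorem 1 and the second implication then give the claims about Algorithm 1.

The first layer has one state. If $(s,z)\in X_h$ with $h\ge2$, then $z$ is a grid point with $L_h-\ell<z\le B$. The lower bound comes from (PROJ), and the upper bound from safety. Coordinate $i$ therefore has at most $Hc_i^{\max}/\ell_i+2$ possible values, so $D\le K$. ∎

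### B.3 Proof of Corollary 2

*Proof.* The two choices give $H\ell=\epsilon$ and $H\ell=\epsilon|B|$. Theorem 3 yields the guarantees on value, feasibility, and $K$.

Each coordinate of $f_h(z,c)$ is a nondecreasing function of the same coordinate of $c$. Hence the sets $\{c:f_h(z,c)\le B\}$ and $\{c:f_h(z,c)=z'\}$ are products of intervals. Each safety test and transition probability thus takes $O(1)$ steps. The sweeps of Appendix A.2 treat at most $HSKA$ triples with at most $SK$ successors each, for a total of $O(HS^2AK^2)$ steps. The learning claim follows from Corollary 1 and $D\le K$. ∎
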